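# Pan-Privacy with Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private algorithm sees raw data but must remain differentially private when an intruder copies its entire memory. Amin, Joseph, and Mao showed that if each record is read once, then two intrusions reduce pure pan-privacy to sequentially interactive local privacy. Their argument does not cover an algorithm that rereads the records more often than the intruder looks, erasing its work in between. We study these algorithms.

First, we show that the collapse to local privacy survives any polynomial number of passes. Suppose a pure pan-private algorithm on $n$ i.i.d. samples tolerates $c\ge n^2$ intrusions and runs for $\mathrm{poly}(c)$ steps. Then a sequentially interactive local protocol simulates it with a number of users quasi-polynomial in $c$ and the record length. The same holds for every multi-pass algorithm that tolerates $T^{0.51}$ intrusions in $T$ steps. We place no limit on memory or computation, and the task is arbitrary. Next, we show that this is close to the full extent of the collapse. For a promise version of uniformity testing in dimension $d$, local protocols need $2^{\Omega(d)}$ users, while the number of steps needed against $c$ intrusions is $c^{\tilde\Theta(\log d)}$ for polynomially large $c$. The superpolynomial cost of the simulation is also necessary.

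## 1 Introduction

Differential privacy [7] can be enforced under different assumptions about who is trusted. In the *central* model, an operator stores the raw data and protects only what it publishes. In the *local* model [17], users randomize their own messages and need not trust the operator. The difference in power is large. Parities on $d$ bits can be learned centrally from $O(d)$ samples, but sequentially interactive local protocols need $2^{\Omega(d)}$ [17].

*Pan-privacy* [8] describes an honest operator whose storage is unsafe. An intruder may copy the operator's whole memory without notice, and these copies must be differentially private jointly with the output. Amin, Joseph, and Mao [2] proved that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. The reason is that the intruder can look just before and just after a record is read. They noted that querying users repeatedly corresponds to taking several passes over the stream, and they confined their study to one pass.

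With many passes, that reason disappears. If the operator reads each record $c^{10}$ times and the intruder looks $c$ times, almost every read goes unobserved. The operator may receive enough information to reconstruct the whole database, provided it forgets quickly enough. Hiding intermediate states in this way is the source of privacy amplification by iteration [1, 12].

This suggests a way around the theorem of [2]. In cryptography, any circuit can be protected against $c$ probes of its wires at a cost polynomial in $c$ [14]. Could an operator likewise withstand $c$ copies of its memory at polynomial cost, and keep the power of the central model? We show that it cannot. Up to quasi-polynomial overhead, such an operator can do only what a local protocol can do.

### 1.1 Contributions

Consider an algorithm that takes $T$ steps, reads one of $n$ records in each step, and is pure pan-private against $c$ intrusions.

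1. If $c\ge 24hnT^{1/h}$, then a sequentially interactive local protocol reproduces the algorithm's output on i.i.d. data using $\exp(\Lambda^{O(h)})$ users. Here $\Lambda$ is logarithmic in $n$, $T$, and the record length (Section 3). For constant $h$, the number of users is quasi-polynomial.
2. A promise version of uniformity testing in dimension $d$ can be solved against $c$ intrusions with $O(1/\varepsilon^2)$ samples and $(c\log d/\varepsilon)^{O(\log d)}$ steps (Section 4). Locally it needs $2^{\Omega(d)}$ users, so enough passes do defeat the collapse.
3. For $\max(d,n^2)\le c\le \mathrm{poly}(d)$, this problem and parity learning both require $c^{\Omega(\log d/\log\log d)}$ steps. The first result also cannot be improved to polynomially many users, even for constant $h$ (Section 5).

To place the first result, we record how far the argument of [2] reaches.

**Fact 1.** *A $p$-pass algorithm that is $\varepsilon$-pan-private against $2p$ intrusions is $\varepsilon$-pan-private against any number of intrusions.*

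*Proof.* Changing one record affects only the $p$ transitions that read it. The likelihood ratio of the whole state sequence therefore equals that of the at most $2p$ states surrounding those transitions. The output is a post-processing of the last state. ∎

For $p\le c/2$, the algorithm is thus a fully interactive local protocol. Our concern is $p\gg c$, where the state sequence may reveal every record.

Our simulation has three limitations. Like the equivalence in [2], it concerns pure privacy. It needs more intrusions than records, except in the setting of Fact 1, and we do not know whether $T^{0.01}$ intrusions always suffice. Finally, it is not computationally efficient.

### 1.2 Related Work

Dwork, Naor, Pitassi, Rothblum, and Yekhanin [8] introduced pan-privacy. They and Mir et al. [19] proved lower bounds for counting problems on worst-case streams. After [2], Balcer et al. [3] connected pan-privacy to the shuffle model. Cheu and Ullman [5] proved an exponential lower bound for agnostic parity learning against one intrusion. Their hybrid argument relies on the state being independent of a record until its only read, which fails from the second pass on. Feldman et al. [11] study continual intrusions on a user's own device.

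The closest simulations are for local protocols. Kasiviswanathan et al. [17] showed that local privacy is polynomially equivalent to the statistical query model [18] when each user's privacy costs add up to at most $\varepsilon$. Joseph, Mao, Neel, and Roth [15] made any fully interactive protocol sequential, losing a constant factor in $\varepsilon$. Their sample overhead is proportional to the protocol's compositionality, which is $O(p)$ in the setting of Fact 1. Joseph, Mao, and Roth [16] showed that full interaction can save exponentially many samples in general. Both simulations use the privacy of the complete record of the computation, which we do not have. Figure 1 compares these results with ours.

We borrow several standard tools:

- The recursion on time intervals follows Savitch [23], and our subsampling of it follows Newman [21].
- The one-sided comparison of transcripts is Patarin's H-coefficient technique [22].
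- The passage from distinguishing queries to a simulation uses multiplicative weights, as in Hardt and Rothblum [13] and Feldman [9].
- Our tester alternates noisy gates with signal restoration, as von Neumann did [20].
- Feldman and Ghazi [10] earlier used linear-algebraic distributions to separate queries on several samples from queries on one.

The main new ingredient is a private rule for publishing the few intermediate states that carry much information (Sections 3.1 to 3.3).

| Setting | Previous work | This work |
|---|---|---|
| One pass, two intrusions | Equivalent to SI local privacy [2] | – |
| At most $c/2$ passes | Polynomial SI simulation (Fact 1 and [15]) | – |
| $c^{O(1)}$ passes, $c\ge n^2$ | – | Quasi-polynomial SI simulation; polynomial is impossible |
| $c^{o(\log d/\log\log d)}$ passes, $c\ge n^2$ | – | Cannot learn parities |
| $c^{O(\log d)}$ passes | – | Exponentially stronger than SI local privacy |

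*Figure 1: Pure pan-privacy against $c$ intrusions. "SI" means sequentially interactive. In the last two rows, $d\le c\le\mathrm{poly}(d)$.*

## 2 Preliminaries

Records come from a finite set $\mathcal X$ with $|\mathcal X|\ge2$. For a distribution $P$ on $\mathcal X$, write $Pf=\mathbb E_{y\sim P}[f(y)]$. Throughout, $0<\varepsilon\le1$.

### 2.1 Central Differential Privacy

**Definition 1** ([7]). Databases $x,x'\in\mathcal X^n$ are *neighbors* if they differ in at most one record. A discrete random variable $W$ is *$\varepsilon$-differentially private* if $\mathbb P_x[W=w]\le e^\varepsilon\,\mathbb P_{x'}[W=w]$ for all $w$ and all neighbors $x,x'$.

### 2.2 Pan-privacy

A *$T$-step algorithm* $\mathcal A$ starts in a fixed state $S_0$. In step $t$ it reads one record, whose index is determined by $t$ and $S_{t-1}$. It then draws $S_t$ from a distribution determined by $t$, $S_{t-1}$, and that record. Its output is a randomized function of $S_T$. State spaces are finite, and none of our bounds depends on their size.

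The algorithm is a *$p$-pass algorithm* if it reads the records in cyclic order and $T=pn$. We write $\mathcal A(P^n)$ for its output distribution when the $n$ records are drawn once, independently, from $P$.

**Definition 2.** $\mathcal A$ is *$\varepsilon$-pan-private against $c$ intrusions* if, for every set $J$ of at most $c$ times, the states $(S_t)_{t\in J}$ and the output are jointly $\varepsilon$-differentially private.

For one pass, this is the definition in [2]. With several passes, a changed record is changed in every pass.

### 2.3 Local Differential Privacy

**Definition 3** ([6, 17]). A *sequentially interactive $\varepsilon$-locally private protocol* visits each user once. The user publishes an $\varepsilon$-differentially private function of their record, chosen on the basis of earlier messages.

A *statistical query* with tolerance $\sigma$ is a function $f:\mathcal X\to[-1,1]$, and its answer is any number within $\sigma$ of $Pf$ [18]. Randomized response from $O(\log(1/\beta)/(\varepsilon\sigma)^2)$ fresh users answers such a query with probability $1-\beta$ [17].

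## 3 Pan-privacy and Local Privacy

**Theorem 1.** *Let $\mathcal A$ be a $T$-step algorithm on $n$ records that is $\varepsilon$-pan-private against $c$ intrusions. Suppose that*
$$c\ge 24\,h\,n\,T^{1/h}$$
*for an integer $1\le h\le\log_2T$. Let $\gamma\in(0,1)$ and $\Lambda=\ln(8nT\log_2|\mathcal X|/\gamma)$. Then there is a sequentially interactive $\varepsilon$-locally private protocol with $\varepsilon^{-2}\exp(\Lambda^{O(h)})$ users whose output, for every $P$, is within total variation distance $\gamma$ of $\mathcal A(P^n)$. The same guarantee is achievable with $\exp(\Lambda^{O(h)})$ statistical queries of tolerance $\exp(-\Lambda^{O(h)})$.*

We first sketch the proof. Divide time into a tree of intervals of height $h$. Privacy limits how much one record changes the likelihood of each interval. As a function of one record, the likelihood of the final state is therefore close to a low-degree polynomial in the likelihoods of single steps. Its monomials are statistical queries.

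The obstacle is that the relevant single steps depend on erased states, and those states depend on all the other records. An erased state could encode a hidden parity, and the next step could query it. We need a short list of queries that can be drawn without knowing $P$.

We show that only $O(n)$ disjoint intervals can hide much information (Section 3.1). We then add those intervals to a public transcript. Which intervals they are depends on the data, so we choose them by a soft rule that keeps the transcript insensitive to each record (Sections 3.2 and 3.3). Given the transcript, one short list of queries serves for all databases (Section 3.4). A hybrid argument and multiplicative weights finish the proof (Section 3.5).

### 3.1 Few Intervals Hide Information

Let $m=\lceil T^{1/h}\rceil\ge2$ and $k=2n+1$, so that $c\ge4khm$. Append steps that leave the state unchanged until $T=m^h$. This preserves privacy and at most squares $T$.

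Since $c\ge2$, every pair of states that is possible under one database is possible under all. Fix a reference database $x^0$. A *segment* is a tuple $v=(t,s,t',s')$ with $t<t'$ such that $S_t=s$, $S_{t'}=s'$ is possible. Its log-likelihood is
$$\ell_v(x)=\ln\frac{\mathbb P_x[S_{t'}=s'\mid S_t=s]}{\mathbb P_{x^0}[S_{t'}=s'\mid S_t=s]}.$$
For a sequence $\Gamma$ of segments, write $\ell_\Gamma=\sum_{v\in\Gamma}\ell_v$.

A *chain* is a sequence of segments from time $0$ to time $T$, each starting at the time and state where the previous one ends. By the Markov property, every chain extends to a possible run. Moreover, $\ell_\Gamma$ is the log-likelihood ratio of the states at the chain's endpoints. Pan-privacy thus gives, for every chain $\Gamma$ with at most $c$ segments,
$$|\ell_\Gamma(x)-\ell_\Gamma(x')|\le1\ \text{ for neighbors }x,x',\qquad |\ell_\Gamma(x)|\le n\ \text{ for all }x. \tag{1}$$

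A *block of height $j$* is a segment whose time interval is $[am^j,(a+1)m^j]$ for an integer $a$. For a block $v$ of height $0$, the function $\ell_v$ depends on one record and vanishes at $x^0$. Privacy of $(S_{t-1},S_t)$ and of $S_{t-1}$ then gives $|\ell_v|\le2$.

A *split* $\omega$ of a block $v$ of height $j\ge1$ is a sequence of $m$ consecutive blocks of height $j-1$ with the same outer endpoints as $v$. Let $\mathbb E_\omega$ denote expectation over the split produced by a run on $x^0$, conditioned on the endpoints of $v$. Summing over intermediate states gives
$$e^{\ell_v(x)}=\mathbb E_\omega\big[e^{\ell_\omega(x)}\big]. \tag{2}$$

Call $v$ *uneven at $x$* if $\max_\omega\ell_\omega(x)-\min_\omega\ell_\omega(x)>1$. Call it *dirty at $x$* if $v$, or any block reachable from $v$ by repeated splitting, is uneven at $x$. Otherwise $v$ is *clean at $x$*. Blocks of height $0$ are clean.

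**Lemma 1.** *For every $x$, a chain of any length contains fewer than $k$ blocks that are dirty at $x$.*

*Proof.* Suppose it contains $k$. Split each until an uneven block appears. Keep these $k$ uneven blocks and merge the remaining segments into at most $k+1$ segments.

Now form two chains. In the first, replace each uneven block by a split maximizing $\ell_\omega(x)$. In the second, use a minimizing split. Both chains have at most $km+k+1\le c$ segments. Their log-likelihoods at $x$ differ by more than $k>2n$, contradicting (1). ∎

### 3.2 Capped Likelihoods

The expectation in (2) may be dominated by splits that are extremely unlikely under $x^0$. We cap their contribution. Set $\zeta=\gamma/4$ and $\theta=2+\ln(T/\zeta)$, and define
$$\psi(z)=\frac1{e^{-z}+e^{-\theta}},\qquad \rho(z)=e^{-\theta}\psi(z)\in(0,1).$$
Then $\ln\psi$ is increasing and 1-Lipschitz, and
$$e^z(1-\rho(z))=\psi(z),\qquad \rho(z)\le e^{z-\theta},\qquad 1-\rho(z)\ge\exp(-e^{z-\theta}).$$

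We define a function $g_v$ on databases for each block $v$. At height $0$, let $g_v=\ell_v$. At greater heights, let
$$g_\omega=\sum_{u\in\omega}g_u,\qquad \bar g_v=\mathbb E_\omega[g_\omega],\qquad z_\omega=g_\omega-\bar g_v,$$
$$g_v=\ln\mathbb E_\omega\big[e^{g_\omega}(1-\rho(z_\omega))\big]=\bar g_v+\ln\mathbb E_\omega[\psi(z_\omega)]=\ln\mathbb E_\omega\Big[\frac1{e^{-g_\omega}+e^{-\bar g_v-\theta}}\Big]. \tag{3}$$

The last expression in (3) is increasing in every $g_\omega$, and adding a constant to all the $g_\omega$ adds that constant to it. This is why we center the cap at $\bar g_v$. It follows that for any two databases,
$$g_v(x')-g_v(x)\le\max_\omega\,\big(g_\omega(x')-g_\omega(x)\big). \tag{4}$$
The same properties give $|g_v|\le\max_\omega|g_\omega|+1$. By induction, $|g_v|\le3m^j-1$ at height $j$. In particular,
$$|g_\omega|\le3T,\qquad |z_\omega|\le6T. \tag{5}$$

The cap has almost no effect on clean blocks.

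**Lemma 2.** *If $v$ has height $j$ and is clean at $x$, then $0\le\ell_v(x)-g_v(x)\le(m^j-1)\zeta/T$. If $j\ge1$, every split of $v$ has $z_\omega(x)\le2$.*

*Proof.* We induct on $j$, the case $j=0$ being immediate. All blocks in all splits of $v$ are clean, so
$$0\le\ell_\omega(x)-g_\omega(x)\le(m^j-m)\zeta/T\le1.$$
Since $v$ is not uneven, the values $g_\omega(x)$ lie in an interval of length $2$. Hence $z_\omega(x)\le2$, and $e^{-\zeta/T}\le1-\rho(z_\omega(x))\le1$. Comparing (2) with (3) gives $0\le\ell_v(x)-g_v(x)\le(m^j-m+1)\zeta/T$, which suffices because $m\ge2$. ∎

Next we show that the capped likelihoods have bounded sensitivity. Given a database $x$ and an index $i$, let $x^y$ be $x$ with record $i$ replaced by $y$. For a function $f$ on databases, write
$$\partial f(y)=f(x^y)-f(x).$$
For a chain $\Gamma$ of blocks, write $g_\Gamma=\sum_{v\in\Gamma}g_v$.

**Lemma 3.** *The following hold for all $x$, $i$, and $y$.*

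1. *Every chain $\Gamma$ of at most $2khm$ blocks has $|\partial g_\Gamma(y)|\le2$.*
2. *Let $F$ be a set of at most $k$ blocks of positive height from a chain of at most $khm$ blocks. For any splits $\omega_v$ of these blocks, $\sum_{v\in F}|\partial z_{\omega_v}(y)|\le4$.*
3. *Every split $\omega$ of every block has $|\partial z_\omega(y)|\le4$.*

*Proof.* *Part 1.* For $j=h,\dots,1$ in turn, consider each block of height $j$ in the chain that is dirty at $x$ or at $x^y$. Replace it by a split maximizing $\partial g_\omega(y)$. By (4), this does not decrease $\partial g_\Gamma(y)$.

By Lemma 1, each round replaces fewer than $2k$ blocks. The final chain $\Gamma'$ therefore has at most $4khm\le c$ blocks, all clean at both databases. Lemma 2 and (1) give
$$\partial g_\Gamma(y)\le\partial g_{\Gamma'}(y)\le\partial\ell_{\Gamma'}(y)+\zeta\le2.$$
Exchanging the two databases gives the lower bound.

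*Part 2.* For each $v\in F$, the definition of $z$ gives
$$|\partial z_{\omega_v}(y)|\le\max_\omega\partial g_\omega(y)-\min_\omega\partial g_\omega(y),$$
where $\omega$ ranges over splits of $v$. Form one chain by replacing each $v\in F$ with its maximizing split, and another with the minimizing splits. Both have at most $2khm$ blocks. The sum of the right-hand sides is the difference between their values of $\partial g(y)$, which is at most $4$ by Part 1.

*Part 3.* Extend the block to a possible run. The block, its siblings, and the siblings of its ancestors form a chain of at most $hm$ blocks. Apply Part 2. ∎

### 3.3 A Public Transcript

The following experiment is used in the analysis, and the simulator runs it on synthetic data. Run $\mathcal A$ on $x$. The run determines an $m$-ary tree of blocks, which we process from the leaves upward.

- Every block of height $0$ is *quiet*.
- Suppose all children of $v$ are quiet, and let $\omega$ be the split they form. Then $v$ is *flagged* with probability $\rho(z_\omega(x))$, using a fresh coin, and is quiet otherwise.
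- A block with a non-quiet child is neither quiet nor flagged.

The *transcript* $\tau$ is the chain of maximal quiet blocks. It determines $S_T$. It also determines the set $F$ of flagged blocks, which are exactly the blocks $v$ whose split $\omega_v$ lies entirely in $\tau$. Call $\tau$ *short* if $|F|<k$, and define
$$G_\tau(x)=g_\tau(x)+\sum_{v\in F}\ln\rho(z_{\omega_v}(x)).$$

**Lemma 4.**

1. *The probability of transcript $\tau$ on database $x$ is $w_\tau e^{G_\tau(x)}$, where $w_\tau$ does not depend on $x$.*
2. *On every database, the transcript is short with probability at least $1-\zeta$.*
3. *If $\tau$ is short, then $|\partial G_\tau(y)|\le6$ for all $x$, $i$, and $y$.*

*Proof.* *Part 1.* For a block $v=(t,s,t',s')$, induction on height using the first form of (3) gives
$$\mathbb P_x[S_{t'}=s'\text{ and }v\text{ is quiet}\mid S_t=s]=\mathbb P_{x^0}[S_{t'}=s'\mid S_t=s]\,e^{g_v(x)}.$$
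The transcript equals $\tau$ exactly when the run passes through the endpoints of $\tau$, every block of $\tau$ is quiet, and every block of $F$ is flagged. By the Markov property and the independence of the coins, the corresponding probabilities multiply.

*Part 2.* Flagged blocks are disjoint and lie in a common chain. If there are $k$ of them, then by Lemma 1 one is clean at $x$. By Lemma 2, a clean block is flagged with probability at most $e^{2-\theta}=\zeta/T$. The tree has fewer than $T$ internal nodes, so a union bound applies.

*Part 3.* Every non-quiet block is flagged or is an ancestor of a flagged block. A short transcript thus has at most $1+(k-1)h(m-1)\le khm$ blocks, and Lemma 3 gives $|\partial g_\tau(y)|\le2$. Now merge each $\omega_v$ into $v$ and apply Part 2 of Lemma 3 to the resulting chain. Since $\ln\rho$ is 1-Lipschitz, the remaining terms of $G_\tau$ contribute at most $4$. ∎

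### 3.4 A Short List of Queries

Set $\eta=\gamma/(12e^6n)$ and $\xi=\eta/(5000\,T^4)$. Because of the cap, a small sample of splits approximates (3) on all databases at once.

**Lemma 5.** *There is an $M=e^{O(\Lambda)}$ such that every block $v$ of positive height has a multiset $\Omega_v$ of $M$ splits satisfying, for all $x$,*
$$\Big|\bar g_v(x)-\frac1M\sum_{\omega\in\Omega_v}g_\omega(x)\Big|\le\xi,\qquad\Big|\ln\mathbb E_\omega[\psi(z_\omega(x))]-\ln\frac1M\sum_{\omega\in\Omega_v}\psi(z_\omega(x))\Big|\le\xi.$$

*Proof.* By (5), $z_\omega(x)$ is at most $6T$. It has mean zero, so it is at least $-1$ with probability at least $1/(6T+1)$. Since $\psi(-1)\ge1/4$, we get $\mathbb E_\omega[\psi(z_\omega(x))]\ge1/(28T)$.

It therefore suffices to estimate the mean of $\psi(z_\omega(x))\in[0,e^\theta]$ within $\xi/(56T)$, and the mean of $g_\omega(x)\in[-3T,3T]$ within $\xi$. Draw the splits independently. By Hoeffding's inequality and a union bound over the $|\mathcal X|^n$ databases, $M=O(T^2e^{2\theta}\xi^{-2}n\log|\mathcal X|)$ draws succeed with positive probability. ∎

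Fix these multisets. We assign each block a *dictionary* $\mathcal D_v$ of functions $\mathcal X\to[-1,1]$. At height $0$, it contains only $\ell_v/2$, viewed as a function of the record being read. At greater heights, $\mathcal D_v$ is the union of the $\mathcal D_u$ over $u\in\omega\in\Omega_v$. For a transcript $\tau$, let $\mathcal D_\tau$ be the union of the $\mathcal D_v$ over $v\in\tau\cup F$. Then $|\mathcal D_\tau|\le2T(mM)^h$, and $\mathcal D_\tau$ is determined by $\tau$.

A function on $\mathcal X$ has *size at most $K$* over a dictionary if it is a polynomial in the dictionary's members with degree at most $K$ and with absolute coefficients summing to at most $2^K$. Sizes add under multiplication. A linear combination whose absolute weights sum to $W\ge1$ increases the largest size by at most $\log_2W$.

**Lemma 6.** *Let $a_1,\dots,a_J:\mathcal X\to[-6,6]$ each be uniformly within $\delta\le1$ of a function of size at most $K$, where $K\ge1$. For any probability vector $\pi$, the function $\ln\sum_j\pi_je^{a_j}$ is uniformly within $\delta+\xi$ of a function of size $O(K\log^2(1/\xi))$.*

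*Proof.* Replacing the $a_j$ by their approximations, which lie in $[-7,7]$, changes the function by at most $\delta$. Next truncate the Taylor series of the exponential on $[-7,7]$, and truncate the series
$$\ln w=8-\sum_{r\ge1}\frac{(1-e^{-8}w)^r}{r}$$
on $[e^{-8},e^8]$. Both converge geometrically, so degree $r_0=O(\log(1/\xi))$ gives total additional error at most $\xi$. Each truncation has absolute coefficients summing to $2^{O(r_0)}$, so applying it multiplies size by $O(r_0)$. Averaging with $\pi$ does not increase size. ∎

**Lemma 7.** *There is an integer $K=\Lambda^{O(h)}$ such that, for every short $\tau$ and all $x$ and $i$, the function $y\mapsto e^{\partial G_\tau(y)}$ is uniformly within $\eta$ of a function of size at most $K$ over $\mathcal D_\tau$.*

*Proof.* Fix $x$ and $i$. We show by induction that, for a block $v$ of height $j$, the function $\partial g_v$ is within $\delta_j$ of a function of size $K_j$ over $\mathcal D_v$. At height $0$, $\partial g_v$ is either zero or $\ell_v$ minus a constant in $[-2,2]$. So we may take $\delta_0=0$ and $K_0=2$.

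Let $v$ have height $j\ge1$, and let $\omega\in\Omega_v$. The inductive hypothesis and Lemma 5 give approximations of size at most $K_{j-1}+\log_2(2m)$ to

- $\partial g_\omega$, with error $m\delta_{j-1}$;
- $\partial\bar g_v$, with error $m\delta_{j-1}+2\xi$;
- $\partial z_\omega$, with error $2m\delta_{j-1}+2\xi$.

Put $b_\omega=\partial\ln\psi(z_\omega)$ and $\rho_\omega=\rho(z_\omega(x))$. The definition of $\psi$ gives
$$b_\omega=-\ln\big((1-\rho_\omega)e^{-\partial z_\omega}+\rho_\omega\big). \tag{6}$$
By Lemma 3, $|\partial z_\omega|\le4$, and hence $|b_\omega|\le4$. Lemma 6 thus approximates $b_\omega$ with error $2m\delta_{j-1}+3\xi$.

Let $\pi_\omega$ be proportional to $\psi(z_\omega(x))$ on $\Omega_v$. By the second form of (3) and Lemma 5, $\partial g_v$ is within $2\xi$ of
$$\partial\bar g_v+\ln\sum_{\omega\in\Omega_v}\pi_\omega e^{b_\omega}.$$
Applying Lemma 6 again, we obtain
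$$\delta_j=3m\delta_{j-1}+8\xi,\qquad K_j=O\big(\log^4(1/\xi)\big)\cdot\big(K_{j-1}+\log_2(2m)\big).$$
Since $3m\le m^3$, we have $\delta_j\le2\xi(3m)^j\le2\xi T^3$. All errors are therefore below $1$, as Lemma 6 requires. Since $\log(1/\xi)=O(\Lambda)$, we have $K_j=\Lambda^{O(h)}$.

Because $\rho$ is a constant multiple of $\psi$,
$$\partial G_\tau=\sum_{u\in\tau}\partial g_u+\sum_{v\in F}b_{\omega_v}.$$
For $v\in F$, the split $\omega_v$ need not belong to $\Omega_v$. However, its blocks belong to $\tau$, so (6) approximates $b_{\omega_v}$ over $\mathcal D_\tau$ with the same bounds. There are at most $2T$ terms in all. Thus $\partial G_\tau$ is within $4\xi T^4$ of a function of size $\Lambda^{O(h)}$.

By Lemma 4, this function takes values in $[-7,7]$. A truncated exponential series then approximates $e^{\partial G_\tau}$ with error $4e^7\xi T^4+\xi\le\eta$ and size $\Lambda^{O(h)}$. ∎

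The coefficients of this polynomial depend on the other records, but its dictionary does not. That is the property the hybrid argument needs.

### 3.5 The Simulation

**Lemma 8.** *There is an $N=\exp(\Lambda^{O(h)})$ with the following property. For every distribution $Q$ on $\mathcal X$, there is a random set $\mathcal M_Q$ of at most $N$ functions $\mathcal X\to[-1,1]$ such that, for every $P$,*
$$\|\mathcal A(P^n)-\mathcal A(Q^n)\|_{TV}\le\frac\gamma2+\mathbb P\Big[\exists f\in\mathcal M_Q:\ |Pf-Qf|>\frac1N\Big].$$

*Proof.* Draw $x\sim Q^n$ and then a transcript $\tau$. If $\tau$ is short, let $\mathcal M_Q$ consist of all products of at most $K$ members of $\mathcal D_\tau$. Otherwise let it be empty. Take
$$N=\max\big\{(2T(mM)^h+1)^K,\ 2^K/\eta\big\}.$$

Call $\tau$ *good* if it is short and each of its products $f$ satisfies $|Pf-Qf|\le1/N$. Fix a good $\tau$. For all $x$ and $i$, Lemma 7 gives $|Pe^{\partial G_\tau}-Qe^{\partial G_\tau}|\le3\eta$, and Lemma 4 gives $Qe^{\partial G_\tau}\ge e^{-6}$. Multiplying by $e^{G_\tau(x)}$, we get
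$$\mathbb E_{y\sim P}\big[e^{G_\tau(x^y)}\big]\ge\Big(1-\frac{\gamma}{4n}\Big)\,\mathbb E_{y\sim Q}\big[e^{G_\tau(x^y)}\big].$$
This holds whatever the other records are. Switching the records from $Q$ to $P$ one at a time and using Part 1 of Lemma 4 yields
$$\mathbb P_{P^n}[\tau]\ge(1-\gamma/4)\,\mathbb P_{Q^n}[\tau].$$

The distance between the two transcript distributions is $\sum_\tau(\mathbb P_{Q^n}[\tau]-\mathbb P_{P^n}[\tau])_+$. This is at most $\gamma/4+\mathbb P_{Q^n}[\tau\text{ is not good}]$. Transcripts that are not short account for probability at most $\zeta=\gamma/4$. The lemma follows because the output of $\mathcal A$ is a post-processing of $\tau$. ∎

*Proof of Theorem 1.* Let $\sigma=1/(4N)$, $R=2\ln|\mathcal X|/\sigma^2$, and $J=\lceil(4/\gamma)\ln(4(R+1)/\gamma)\rceil$.

> **Algorithm 1: LocalSim**
> 1. Set $Q$ to the uniform distribution on $\mathcal X$.
> 2. Draw $J$ independent copies of $\mathcal M_Q$, and query all their members with tolerance $\sigma$.
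> 3. If some answer differs from $Qf$ by more than $2\sigma$, negate $f$ and its answer if necessary so that the answer is the larger. Update $Q(y)\propto Q(y)e^{\sigma f(y)}$ and return to step 2.
> 4. Otherwise, run $\mathcal A$ on $n$ synthetic samples from $Q$ and return its output.

Each update has $Pf-Qf>\sigma$. By Hoeffding's lemma, it changes $D_{KL}(P\|Q)$ by
$$-\sigma Pf+\ln Qe^{\sigma f}\le-\sigma(Pf-Qf)+\sigma^2/2\le-\sigma^2/2.$$
The divergence starts at no more than $\ln|\mathcal X|$, so there are at most $R$ updates.

Suppose a round starts with $\|\mathcal A(P^n)-\mathcal A(Q^n)\|_{TV}>3\gamma/4$. By Lemma 8, each copy of $\mathcal M_Q$ has probability above $\gamma/4$ of containing an $f$ with $|Pf-Qf|>4\sigma$. Any such $f$ forces an update. The probability of ever stopping in such a round is therefore at most $(R+1)e^{-J\gamma/4}\le\gamma/4$. Hence the output is within $\gamma$ of $\mathcal A(P^n)$.

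LocalSim asks at most $(R+1)JN=\exp(\Lambda^{O(h)})$ queries. For the local protocol, run it with $\gamma/2$ in place of $\gamma$. Answer each query using fresh users as in Section 2.3, with total failure probability $\gamma/2$. ∎

**Corollary 1.** *Fix $\alpha>0$, and let $T$ be large enough in terms of $\alpha$. The simulation uses $\varepsilon^{-2}\exp(\Lambda^{O(1)})$ users if either*

1. *$c\ge\max(n^2,T^\alpha)$, or*
2. *$\mathcal A$ is a $p$-pass algorithm and $c\ge T^{1/2+\alpha}$.*

*Proof.* In Case 1, take $h=\lceil4/\alpha\rceil$. Then $24hnT^{1/h}\le24hc^{3/4}\le c$.

In Case 2, if $c\ge2p$, then Fact 1 lets us apply Theorem 1 with $h=1$. Otherwise $n=T/p<2T^{1/2-\alpha}$, and $h=\lceil1/\alpha\rceil$ gives $24hnT^{1/h}\le48hT^{1/2}\le c$. ∎

## 4 Uniformity Testing with a Promise

We now show what an algorithm gains from more passes. Our benchmark is a uniformity testing problem in which a pair of samples is informative, although statistical queries are not.

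**Definition 4** (Subspace testing). Let $d$ be even, let $\mathcal X=\{0,1\}\times(\mathbb F_2^d\setminus\{0\})$, and let $U$ be uniform on $\mathcal X$. For a subspace $V$ of dimension $d/2$, let $P_V$ be uniform on the records $(0,a)$ with $a\in V$ and $(1,a)$ with $a\in V^\perp$. A *subspace tester* must answer "uniform" on $U$ and "non-uniform" on every $P_V$, each with probability at least $2/3$.

### 4.1 Warmup: Boost

Our building block strengthens a weak signal while storing only a counter. Every procedure below returns a sign and then erases its working memory. We pad each one with idle steps so that its schedule is fixed.

A procedure has *leakage $(\lambda,a)$* if the following holds for every $j\ge0$ and any $j$ times. Between any two databases, the joint distribution of its memory at those times and its return value changes pointwise by a factor of at most $e^{\lambda+aj}$.

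Let $\mathsf S$ be a procedure whose return value has mean $\mu\chi(x)$, where $\chi(x)\in\{\pm1\}$ and $\mu>0$ is known. Let $\mu\le\nu\le1/32$.

> **Algorithm 2: Boost$(\mathsf S,\nu)$**
> 1. Set $L=4\lceil4\nu/\mu\rceil$ and $w=0$.
> 2. While $|w|<L$, and for at most $L^2$ calls, call $\mathsf S$, add the result to $w$, and erase the result.
> 3. Return a sign with mean $\nu w/(\mu\bar t)$, where $\bar t$ is the expected number of calls in step 2.

By symmetry, $\bar t$ does not depend on $\chi(x)$.

**Lemma 9.** *Boost$(\mathsf S,\nu)$ is well defined and returns a sign with mean $\nu\chi(x)$. If $\mathsf S$ has leakage $(\lambda,a)$, then Boost$(\mathsf S,\nu)$ has leakage $(60\nu,\ \lambda+a+3\mu)$.*

*Proof.* *Accuracy.* We have $16\nu\le\mu L\le20\nu$. Over the first $L^2/8$ calls, the drift of the walk is below $L/2$. By Kolmogorov's inequality, its deviation from the drift reaches $L/2$ with probability at most $1/2$. Hence $\bar t\ge L^2/16$, and the mean in step 3 has absolute value at most $16\nu/(\mu L)\le1$. Wald's identity gives $\mathbb E[w]=\mu\chi(x)\bar t$.

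*Privacy.* Give the intruder, in addition, the result of every call to $\mathsf S$. At most $j$ calls contain an intrusion. Together they contribute at most $(\lambda+a)j$ to the log-likelihood ratio.

The results of the other calls sum to at most $L+j$ in absolute value. Their likelihood ratio depends only on that sum, and its logarithm is at most
$$(L+j)\ln\frac{1+\mu}{1-\mu}\le60\nu+3\mu j.$$
The counter and the return value are post-processings of the results. ∎

### 4.2 The Pan-private Tester

**Theorem 2.** *Let $d=q2^Db$ be even, for integers $q,b\ge1$ and $D\ge0$. For every $c\ge1$, there is a subspace tester that is $\varepsilon$-pan-private against $c$ intrusions and has*
$$n=\Theta\big((120q/\varepsilon)^{2q}\big),\qquad T\le n\,4^b\,\big(2cq(D+1)/\varepsilon\big)^{O(D+1)}.$$
*In particular, when $d$ is a power of two, $O(1/\varepsilon^2)$ samples and $(2c\log_2 d/\varepsilon)^{O(\log d)}$ steps suffice.*

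The tester reads records in a fixed order, so it can also be run as a multi-pass algorithm with at most $T$ passes.

*Proof.* Group the records into disjoint pairs, and process one pair at a time. Let $a$ be the vector in the first record if its label is $0$, and the zero vector otherwise. Let $a'$ be the vector in the second record if its label is $1$, and the zero vector otherwise. For a set $I$ of coordinates, let $\chi_I=(-1)^{\langle a_I,a'_I\rangle}$. Set
$$\alpha=\frac{\varepsilon}{120q},\qquad\beta=\frac{\varepsilon}{252\,cq(D+1)}.$$

For $|I|=2^lb$, we define a procedure $\mathsf S_l(I)$.

- $\mathsf S_0(I)$ draws uniform $r,r'\in\mathbb F_2^b$. From the first record it draws a sign with mean $\beta(-1)^{\langle a_I,r\rangle}$, and from the second a sign with mean $\beta(-1)^{\langle a'_I,r'\rangle}$. It returns their product times $(-1)^{\langle r,r'\rangle}$. Averaging over $r$ leaves only the term $r'=a_I$, so the mean is $\beta^22^{-b}\chi_I$.
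- $\mathsf S_{l+1}(I)$ runs Boost$(\mathsf S_l(\cdot),\beta)$ on each half of $I$ and returns the product. Its mean is $\beta^2\chi_I$.

The tester divides $[d]$ into $q$ sets of size $2^Db$ and runs Boost$(\mathsf S_D(\cdot),\alpha)$ on each. It multiplies the $q$ results and averages these products over all pairs. It answers "non-uniform" if the average exceeds $\frac78\alpha^q$.

*Privacy.* $\mathsf S_0$ has leakage $(6\beta,0)$. If $\mathsf S_l$ has leakage $(\lambda_l,a_l)$, then by Lemma 9, $\mathsf S_{l+1}$ has leakage $(120\beta,\ \lambda_l+a_l+3\beta)$. Thus $\lambda_D+a_D\le123\beta(D+1)$, and each outermost call has leakage $(60\alpha,\ 126\beta(D+1))$.

A record affects the intruder's view and the output only through the $q$ outermost calls for its pair. These contain at most $c$ intrusions in total. The privacy loss is therefore at most $60\alpha q+126\beta(D+1)c\le\varepsilon$.

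*Sample complexity.* The product for a pair has mean $\alpha^q\,\mathbb E[\chi_{[d]}]$. Under $P_V$, we always have $\chi_{[d]}=1$. Under $U$, we have $\chi_{[d]}=-1$ with probability at least $1/8$, so the mean is at most $\frac34\alpha^q$. By Chebyshev's inequality, $\lceil192\alpha^{-2q}\rceil$ pairs suffice.

*Steps.* Boosting $\mathsf S_0$ takes at most $4^b\beta^{-4}$ calls, and boosting any other $\mathsf S_l$ takes at most $\beta^{-4}$. Each outermost call thus takes at most $4^b(2\beta^{-4})^{D+1}$ steps. ∎

## 5 Lower Bounds

Theorem 1 turns lower bounds for local privacy into lower bounds on the running time of pan-private algorithms. We first prove the local bound that we need.

### 5.1 Locally Private Lower Bound

The argument is a standard divergence calculation in the style of [6].

**Lemma 10.** *A sequentially interactive $\varepsilon$-locally private protocol that solves subspace testing with probability $0.6$ needs $\Omega(2^{d/2}/\varepsilon^2)$ users.*

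*Proof.* Let $V$ be a uniformly random subspace of dimension $d/2$, and let $s=2^{d/2}-1$. Invertible linear maps act 2-transitively on the nonzero vectors of $\mathbb F_2^d$. So $V\setminus\{0\}$ contains each vector, and each pair of vectors, with the same probability as a uniformly random set of $s$ nonzero vectors. The same holds for $V^\perp$. By the variance bound for sampling without replacement and convexity, every $f:\mathcal X\to[-1,1]$ satisfies
$$\mathbb E_V\big[(P_Vf-Uf)^2\big]\le1/s.$$

Let $\mathcal R$ be one user's randomizer. For each output $o$, let $f_o=\mathcal R(o\mid\cdot)/\mathcal R(o\mid U)-1$, so that $|f_o|\le e^\varepsilon-1$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathbb E_V\big[D_{KL}(\mathcal R(U)\,\|\,\mathcal R(P_V))\big]\le e^\varepsilon\sum_o\mathcal R(o\mid U)\,\mathbb E_V\big[(P_Vf_o-Uf_o)^2\big]=O(\varepsilon^2/s).$$
Under $U$, the choice of randomizers is independent of $V$. By the chain rule, the average divergence between the message sequences of $n'$ users is $O(n'\varepsilon^2/s)$. By Pinsker's inequality, a successful protocol needs this to be $\Omega(1)$. ∎

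### 5.2 Pan-private Lower Bound

We also use the classical bound for parities [4, 18]. If an algorithm learns $d$-bit parities under the uniform distribution to error $1/4$ with probability $0.6$, using $N$ statistical queries of tolerance $1/N$, then $N=2^{\Omega(d)}$.

**Theorem 3.** *Let $\mathcal A$ be $\varepsilon$-pan-private against $c$ intrusions. Suppose that, with probability $2/3$, it solves subspace testing in dimension $d$ or learns $d$-bit parities to error $1/4$ under the uniform distribution. For large $d$, the following hold.*

1. *If $\max(d,n^2)\le c\le d^{O(1)}$, then $T=c^{\Omega(\log d/\log\log d)}$.*
2. *If $\mathcal A$ is a multi-pass algorithm and $c\ge\max(2,T^{0.51})$, then $T\ge\exp(d^{\Omega(1)})$ or $T$ is below an absolute constant.*

*Proof.* Take $\gamma=1/15$. Whenever Theorem 1 applies with height $h$, Lemma 10 or the bound for parities forces $\Lambda^{O(h)}=\Omega(d)$.

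*Part 1.* We may assume $T\le c^{\log d}$, since otherwise we are done. If $T<c$, pad it to $c$. Let $h=\lceil4\log T/\log c\rceil$. For large $d$, we have $h\le\log_2T$ and $24hnT^{1/h}\le24hc^{3/4}\le c$. Theorem 1 thus applies with $\Lambda=O(\log^2d)$, and so $h=\Omega(\log d/\log\log d)$. This excludes the padded case, where $h=4$, and gives the claimed bound.

*Part 2.* Once $T$ exceeds the constant required by Corollary 1, that corollary applies with constant $h$. Since $n\le T$, we get $(\log T+\log d)^{O(1)}=\Omega(d)$. ∎

Take $\varepsilon$ constant, $d$ a power of two, and $d\le c\le\mathrm{poly}(d)$. By Theorems 2 and 3, the number of steps needed for subspace testing with at most $\sqrt c$ samples lies between $c^{\Omega(\log d/\log\log d)}$ and $c^{O(\log d)}$.

Finally, the simulation in Theorem 1 cannot be made polynomial.

**Theorem 4.** *For some constant $h$ and infinitely many $n$, there is an algorithm satisfying the hypothesis of Theorem 1 with $\varepsilon=1$, $T=n^{O(1)}$, and $\log|\mathcal X|=O(\log^2n)$, such that every sequentially interactive 1-locally private simulation with $\gamma=1/15$ needs $n^{\Omega(\log n/\log\log n)}$ users.*

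*Proof.* Apply Theorem 2 with $D=0$ and growing $q$, so that $q=\Theta(\log n/\log\log n)$. Take $b=2\lceil\log_2n\rceil$ and $c=n^2$. Then $T=n^{O(1)}$, so $24hnT^{1/h}\le c$ for a suitable constant $h$ and large $n$. The dimension is $d=qb=\Theta(\log^2n/\log\log n)$, and Lemma 10 gives the claim. ∎
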